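# What a Revision Is Worth: Minimax Regret of Incremental Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Hoeffding Tree never changes a split, whereas Hoeffding Anytime Tree (HATT) replaces splits as evidence accumulates. We determine what this freedom is worth in the worst case. Consider $T$ i.i.d. examples with $d$ binary attributes and two classes, whose Bayes classifier is a tree with $s$ leaves. The learner predicts with one tree of at most $S$ class-labelled leaves and may revise it $K$ times. Its time and memory are unlimited.

Fix $r$ and $K$, and put $m=(K+1)r$. Suppose $s^r\le S\le cs^{r+1}$, $T\ge s/c$ and $d\ge s^{r+2}$, for a small constant $c=c(r,K)$. Up to constants and a factor $\log d$, the minimax prequential regret is then $s(T/s)^{1/(m+1)}$ without label noise and $s(T/s)^{1/(2-2^{-m})}$ with it. One revision is thus worth as much as squaring the number of leaves.

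We also give noise-free streams with uniform attributes and $s=T^{o(1)}$ on which a learner that never revises needs $T^{1-o(1)}$ leaves to come within polylogarithmic factors of a revising learner with $s$ leaves. Finally, when the Bayes classifier is a stump, depth-limited HATT with accuracy gain and a suitable confidence parameter has regret $\tilde O(\sqrt T)$. No learner with a fixed number of leaves and no revisions can guarantee this.

## 1 Introduction

We prove matching upper and lower bounds on the value of revising splits in an incremental decision tree. Hoeffding Tree (HT) [1] treats each split as permanent. Manapragada, Webb and Salehi [2] proposed HATT, which splits early and corrects itself later. They argued that this is statistically more efficient even without concept drift, and supported the claim with experiments.

Comparing two algorithms does not show whether revision is necessary. HT might simply use a poor split test. Moreover, a bad split can always be repaired by growing a good tree beneath it, so with unlimited leaves revision is worth nothing. The real question is how mistakes, leaves and revisions trade against one another, over all learners.

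Call a learner an *$(S,K)$-learner* if its tree has at most $S$ leaves and is revised at most $K$ times. Call a stream an *$s$-leaf stream* if it is i.i.d. and some tree with at most $s$ leaves is Bayes optimal. Attributes and classes are binary, and each leaf predicts a class. Section 2 gives the full definitions.

**Theorem 1.** *Fix integers $r\ge1$ and $K\ge0$, and let $m=(K+1)r$. There are $c,C>0$, depending only on $r$ and $K$, with the following property. If $s^r\le S\le cs^{r+1}$, $T\ge s/c$ and $d\ge s^{r+2}$, then the minimax regret of $(S,K)$-learners on $s$-leaf streams lies between*

$$c\,s\,(T/s)^{\gamma}\qquad\text{and}\qquad C\,s\,(T/s)^{\gamma}\ln d,$$

*where*

$$\gamma=\frac1{m+1}\ \text{ for noise-free streams},\qquad \gamma=\frac1{2-2^{-m}}\ \text{ when noise is allowed}. \tag{1}$$

| Leaves and revisions $(S,K)$ | Noise-free | Noise allowed |
|---|---|---|
| $(s,0)$ | $s^{1/2}T^{1/2}$ | $s^{1/3}T^{2/3}$ |
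| $(s^2,0)$ or $(s,1)$ | $s^{2/3}T^{1/3}$ | $s^{3/7}T^{4/7}$ |
| $(s^4,0)$, $(s^2,1)$ or $(s,3)$ | $s^{4/5}T^{1/5}$ | $s^{15/31}T^{16/31}$ |
| $(s,\lceil\log_2T\rceil)$, upper bound | $s$ | $s^{1/2}T^{1/2}$ |

*Table 1: Regret up to logarithmic factors. The first three rows are minimax under the conditions of Theorem 1.*

The lower bounds rest on one observation. A stationary stream can reveal its concept one scale at a time, with each discovery belonging *above* the structure already built. A learner that cannot revise must copy the discovery beneath its existing leaves, so its size multiplies at every scale.

Section 3.6 draws the consequences for size. When $s$ is a fixed fractional power of $T$, no polynomial number of leaves can replace $\log T$ revisions in the worst case. Section 5 turns to HATT itself. With accuracy gain and a suitable confidence parameter, HATT limited to two leaves has regret $\tilde O(\sqrt T)$ on all 2-leaf streams. For fixed $S=2^h$ and enough attributes, the best learner that never revises has worst-case regret of order $T^{S/(2S-1)}$ on these streams.

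## 2 Background

HT and HATT keep class counts for each attribute value at a node and use them to estimate a gain $G$. A node that has seen $n$ examples uses the threshold

$$\epsilon(n)=\sqrt{\ln(1/\delta)/(2n)}. \tag{2}$$

HT splits a leaf when the best attribute leads the second best by more than $\epsilon(n)$. HATT compares the best attribute with the node's current split, or with no split at a leaf. When the lead exceeds $\epsilon(n)$, it installs that attribute and discards everything below the node.

**Trees and learners.** Examples are pairs $(x,y)\in\{\pm1\}^d\times\{\pm1\}$, drawn independently from a distribution $P$. An attribute is *on* if it equals $+1$. Each internal node of a tree tests one attribute, and each leaf carries a class. A tree $H'$ *extends* $H$ if it arises from $H$ by any number of leaf splits and changes of leaf labels.

A learner chooses a tree $H_t$ after seeing $t-1$ examples. It may be randomized, know all problem parameters, and store the whole stream. Step $t$ is a *revision* if $H_t$ does not extend $H_{t-1}$, so one revision may rebuild the entire tree. An $(S,K)$-learner respects both budgets on every input. It is *irrevocable* if $K=0$.

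**Regret.** With $\mu(x)=\mathbb E[y\mid x]$, the error of $H$ exceeds the Bayes error by

$$e(H)=\mathbb E\big[\,|\mu(x)|\,\mathbf 1\{H(x)\mu(x)<0\}\big].$$

The regret $R_T(P)=\sum_{t\le T}\mathbb E\,e(H_t)$ is the expected number of prequential mistakes beyond those of the Bayes classifier. A stream is *noise-free* if its Bayes error is zero. The minimax regret is the infimum over learners of the supremum of $R_T(P)$ over streams.

**Finite classes.** There are at most $(8d)^s$ trees with at most $s$ leaves. Put $D=s\ln(8d)+1$. By the standard finite-class bounds, a tree that minimizes training error among them on $n$ examples satisfies $\mathbb E\,e\le\sqrt{D/n}$ on any $s$-leaf stream. If the stream is noise-free, it satisfies $\mathbb E\,e\le D/n$.

## 3 Trading Leaves for Revisions

Throughout this section $r\ge1$, $K\ge0$ and $m=(K+1)r$. The following learner changes its predictor $m$ times. It pays for each change with leaves when it can and with a revision when it must.

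> **Algorithm 1: Graft.** Input: times $t_0\le\dots\le t_{m-1}$.
>
> Start with a single leaf. For $j=0,\dots,m-1$, after $\lceil t_j\rceil$ examples:
> 1. Find a tree $F$ of least training error among those with at most $s$ leaves.
> 2. If the current tree already holds $r$ grafts, replace it by a single leaf.
> 3. Graft: replace every leaf of the current tree by a copy of $F$.

### 3.1 Upper Bound

**Theorem 2.** *Graft is an $(s^r,K)$-learner. With suitable times, its regret on $s$-leaf streams is at most $(m+2)D(T/D)^\gamma$, with $\gamma$ as in (1).*

*Proof.* Each graft multiplies the size by at most $s$, and step 2 discards the tree at most $K$ times. After a graft, the tree predicts exactly as $F$ does.

Let $u=T/D$. If $u\le1$, the bound exceeds $T$, so assume $u>1$. For $0\le j\le m$, set $t_j=Du^{(j+1)\gamma}$ in the noise-free case and $t_j=Du^{(2-2^{-j})\gamma}$ otherwise. Then $t_0=Du^\gamma$ and $t_m=T$.

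The first $\lceil t_0\rceil$ steps cost at most $2t_0$. The steps after $\lceil t_{j-1}\rceil$ and up to $\lceil t_j\rceil$ cost at most $t_jD/t_{j-1}$ in the noise-free case and $t_j\sqrt{D/t_{j-1}}$ otherwise. In each case this equals $Du^\gamma$. ∎

A general learner can do much more than Graft. It can grow branches at different times, hedge between hypotheses, and relabel leaves at every step. We now show that none of this improves the rate.

### 3.2 Ladders

Fix an $(S,K)$-learner. A *ladder* consists of:

- a random parameter $\theta$, which selects the stream $P_\theta$;
- a random attribute vector $X$, the *probe*, which given $\theta$ is independent of the examples and the learner's coins;
- for each *rung* $j=0,\dots,m$ and each tree $H$, an event $A_j(H)$ determined by $\theta$ and $X$, such that $A_j(H)$ implies $A_j(H')$ whenever $H'$ extends $H$.

In each application, $A_j(H)$ says that the probe's path tests the attributes that matter at scale $j$.

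**Lemma 3.** *Let $\varphi>0$ and $\eta=\varphi/(2m+2)$. Let $c_j,t_j>0$ with $t_{j+1}\ge2t_j$. Suppose that:*

**(W)** *For every $\theta$, every tree $H$ with at most $S$ leaves and every set $I$ of $r+1$ rungs,*
$$\Pr\big[A_j(H)\text{ for all }j\in I\mid\theta\big]\le1-\varphi .$$

**(C)** *For every $j$ and every $t\le\lceil t_j\rceil$,*
$$\Pr[A_j(H_t)\text{ fails}]\le \mathbb E\,e(H_t)/c_j+\eta .$$

*Then $R_{\lceil t_j\rceil}(P_\theta)\ge\eta c_jt_j/2$ for some $j$ and $\theta$.*

*Proof.* Let $\tau_j$ be the ceiling of an independent uniform point of $(t_j/2,t_j]$. Then $\tau_0\le\dots\le\tau_m$. The revisions cut the sequence $H_{\tau_0},\dots,H_{\tau_m}$ into at most $K+1$ runs, within which each tree extends its predecessor. Since $m+1>(K+1)r$, some run contains a set $I$ of $r+1$ indices. Let $H$ be the last tree of that run. For $j\in I$, the event $A_j(H_{\tau_j})$ implies $A_j(H)$.

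Condition on $\theta$, the examples, the coins and the $\tau_j$. This fixes $I$ and $H$, and the probe keeps its law given $\theta$. Applying (W) and averaging gives

$$\sum_{j=0}^m\Pr[A_j(H_{\tau_j})\text{ fails}]\ge\varphi .$$

Some term is at least $2\eta$. For that $j$, (C) gives $\mathbb E\,e(H_{\tau_j})\ge\eta c_j$. Each value of $\tau_j$ has probability at most $2/t_j$, so $\mathbb E_\theta R_{\lceil t_j\rceil}(P_\theta)\ge\eta c_jt_j/2$. ∎

In (C), the tree $H_t$ depends on fewer than $t_j$ examples.

Two of our ladders use the same component. A *selector* of width $n$ has a uniform *address* $U\in\{1,\dots,n\}$ and two kinds of attributes. Its *flags* are functions of $U$. Its $n$ *values*, one for each address, are uniform signs, independent of each other and of $U$. Its *output* is the value at address $U$. A path *reads* the selector if it tests that value attribute.

**Lemma 4.** *Suppose the nonconstant attributes form independent selectors of width $n$. In a tree with at most $S$ leaves, the path reads $r+1$ specified selectors with probability at most $S(2n)^{-(r+1)}$.*

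*Proof.* Fix a leaf whose path tests $a$ distinct values of a given selector. The address is among these with probability $a/n$. Independently, these values agree with the path with probability at most $2^{-a}$. The product is at most $1/(2n)$. Multiply over the $r+1$ selectors and sum over the leaves. ∎

In all constructions, any surplus attributes are constant unless stated otherwise.

### 3.3 Noise-Free Streams

The next bound has explicit constants, so $r$ and $K$ may grow with $T$.

**Theorem 5.** *Suppose $2S\le\big(s/(2m+2)\big)^{r+1}$, $T\ge2^{m+1}s$ and $d\ge5(m+1)^2sS$. Every $(S,K)$-learner has, on some noise-free $s$-leaf stream,*

$$R_T\ge\frac{s\,(T/s)^{1/(m+1)}}{2^{11}(m+1)^3}.$$

*Proof.* Put

$$n=\Big\lfloor\frac s{2m+2}\Big\rfloor,\qquad B=8(m+1)^2S,\qquad \rho=(T/s)^{1/(m+1)},\qquad \varphi=\frac12 .$$

Then $n\ge s/(4m+4)$, $\rho\ge2$ and $\eta=1/(4m+4)$.

*The stream.* Each rung $j$ has $n$ rules $(j,u)$. A rule has one value attribute and $B$ candidate flags. The parameter $\theta_{j,u}$ picks one candidate as the rule's *true flag*, uniformly and independently across rules. This uses $(m+1)n(B+1)\le d$ attributes.

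To generate an example, draw independently a level $J\in\{0,\dots,m\}$ with $\Pr[J\ge j]=\rho^{-j}$, uniform addresses $U_0,\dots,U_m$, and uniform signs for all values. For each $j\le J$, rule $(j,U_j)$ *fires*, meaning that its true flag is on. All other flags are off. The label is the value of rule $(J,U_J)$.

A perfect tree tests the true flags in decreasing order of rung and outputs the value of the first rule that fires. Some rule always fires, so the last flag test can be omitted. This tree has $2n(m+1)\le s$ leaves.

*The probe.* Let $X$ be a fresh attribute vector with $J=m$. Given $\theta$, its rungs are independent selectors. Let $A_j(H)$ say that the path of $X$ reads selector $j$. Since $S\le(2n)^{r+1}/2$, Lemma 4 gives (W).

*Condition (C).* Take $t_j=\eta n\rho^{j+1}/4$ and $c_j=\rho^{-j}/4$. Let $X^j$ be $X$ with the flags of all rungs above $j$ turned off. It is distributed as an example with $J=j$.

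If the path of $X^j$ does not read selector $j$, then flipping that selector's output changes the label but not the leaf. So the tree errs on half of this event. Since $\Pr[J=j]\ge\rho^{-j}/2$, the event has probability at most $\mathbb E\,e(H_t)/c_j$.

The paths of $X$ and $X^j$ differ only if $H_t$ tests the true flag of one of the probe's rules $(i,U_i)$ with $i>j$. Fix a rule $(i,u)$. It has fired in the training examples with probability at most $t_j\rho^{-i}/n$. Whether it has fired depends only on their levels and addresses. If it has not, those examples are independent of $\theta_{i,u}$. As $H_t$ tests fewer than $S$ attributes, it then tests the true flag with probability at most $S/B$. Hence the two paths differ with probability at most

$$\sum_{i>j}\Big(\frac{t_j\rho^{-i}}n+\frac SB\Big)\le\frac\eta2+\frac\eta2 .$$

This proves (C). Since $t_m\le T$, Lemma 3 gives $R_T\ge\eta^2n\rho/32$, which is at least the stated bound. ∎

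### 3.4 Uniform Attributes

Theorem 5 uses many dependent attributes. Leaves must also multiply when the attributes are few, independent and uniform.

**Theorem 6.** *Let $k,\ell\ge1$ be integers with $2^\ell\ge8(m+1)$. Put $d=m\ell+(m+1)k$ and $s=(m\ell+1)2^k$. Suppose $2S\le2^{k(r+1)}$ and $T\ge2^{\ell(m+1)}$. Every $(S,K)$-learner has*

$$R_T\ge\frac{2^\ell}{256(m+1)^2}$$

*on some noise-free $s$-leaf stream with $x$ uniform on $\{\pm1\}^d$.*

*Proof.* Divide the attributes into blocks $z^1,\dots,z^m$ of length $\ell$ and $a^0,\dots,a^m$ of length $k$. Let $\theta_1,\dots,\theta_m$ be independent uniform strings of length $\ell$. Define

$$C_j=\{x: z^i=\theta_i\text{ for }1\le i\le j\},\qquad J(x)=\max\{j:x\in C_j\}.$$

The label is the product of the bits of $a^{J(x)}$. A perfect tree checks the $z$-bits in order until the first mismatch, if there is one, and then computes one product. It has $s$ leaves.

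The probe $X$ is uniform on $C_m$. Let $A_j(H)$ say that its path tests every bit of $a^j$. A leaf that tests $r+1$ whole $a$-blocks is reached with probability at most $2^{-k(r+1)}$. So (W) holds with $\varphi=1/2$, and $\eta=1/(4m+4)$.

For (C), take $t_j=\eta2^{\ell(j+1)}/4$ and $c_j=2^{-\ell j}/2$. Let $H'_t$ be the tree obtained from the same attribute vectors and coins when labels are computed from $a^{\min(J,j)}$. It differs from $H_t$ only if a training example has $J>j$, which has probability at most $\eta/4$.

Let $X'$ be a fresh uniform point of $C_j$. The strings $\theta_{j+1},\dots,\theta_m$ are independent of $(H'_t,\theta_1,\dots,\theta_j)$. So, given the latter, both $X$ and $X'$ are uniform on $C_j$. Passing from $H_t$ to $H'_t$ and back yields

$$\Pr[A_j(H_t)\text{ fails}]\le\Pr[\text{the path of }X'\text{ in }H_t\text{ omits a bit of }a^j]+\eta/2 .$$

We have $\Pr[J(X')>j]\le2^{-\ell}\le\eta/2$. When $J(X')=j$, flipping an omitted bit changes the label but not the leaf. So the probability on the right is at most $\eta/2+\mathbb E\,e(H_t)/c_j$, which proves (C). Lemma 3 gives $R_T\ge\eta^22^\ell/16$. ∎

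### 3.5 Noisy Streams

With noise, the next scale must be hidden in a weak signal rather than a rare event. The weak signal must occupy a constant fraction of the input space, yet a small tree must be unable to set that region aside in advance. We achieve this with a decision list whose rules are known and whose *order* is hidden.

**Theorem 7.** *Let $\gamma=1/(2-2^{-m})$. There is $c=c(r,K)>0$ such that the following hold for every $(S,K)$-learner.*

*(a) If $S\le cs^{r+1}$, $d\ge s$ and $T\ge s/c$, then $R_T\ge c\,s(T/s)^\gamma$ on some $s$-leaf stream.*

*(b) If $S<2^{r+1}$ and $d,T\ge1/c$, then $R_T\ge c\,T^\gamma$ on some 2-leaf stream.*

*Proof.* Set

$$Q=2^{r+1},\qquad\varphi=1/Q,\qquad\eta=\varphi/(2m+2),\qquad\beta=\eta/(6Q).$$

Choose $N\ge2$ with $(1-\beta^m)^N\le\eta/3$, and put $\kappa=\eta/(12N)$. These constants depend only on $r$ and $K$. In case (b), let $n=1$. In case (a), let $n=\lfloor s/(2N)\rfloor$, and take $c$ small enough that $n\ge1$ and

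$$4^NS(2n)^{-(r+1)}\le1/N. \tag{3}$$

For now, let the times be arbitrary subject to $t_{-1}=n$ and $t_j\ge4t_{j-1}$ for $0\le j\le m$. Put $\lambda_j=\kappa\sqrt{n/t_{j-1}}$. Then $\lambda_{j+1}\le\lambda_j/2$ and $\sum_j\lambda_j\le1/2$.

*The stream.* The attributes form $N$ independent selectors of width $n$. Selector $g$ has one flag for each address, and only the flag at its address $U_g$ is on. Flags are omitted when $n=1$. Write $w_g$ for the output of selector $g$.

Each rule $(g,u)$ has an independent hidden *rank* $\theta_{g,u}\in\{0,\dots,m\}$, with $\Pr[\theta_{g,u}\ge j]=\beta^j$. In a given example, selector $g$ has rank $\theta_{g,U_g}$. Let $V_j$ be the set of selectors of rank at least $j$. If $V_j$ is nonempty and all its outputs agree, let $f_j(x)$ be their common sign. Otherwise let $f_j(x)=0$. Draw the label with mean

$$\mu(x)=\sum_{j=0}^m\lambda_jf_j(x).$$

A selector of highest rank lies in every nonempty $V_j$, so every nonzero $f_j$ equals its output. A Bayes tree therefore tests the flags in decreasing order of rank and outputs the value at the first flag that is on. In case (a), this takes at most $2nN\le s$ leaves, and there are at most $2nN\le s$ attributes. In case (b), a stump suffices. Because the nonzero $f_j$ share a sign, we also have

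$$e(H)\ge\lambda_j\Pr[f_j(x)\ne0,\ H(x)\ne f_j(x)]. \tag{4}$$

*The probe.* Draw a fresh $x$ and independent uniform signs $W_0,\dots,W_m$. Form $X$ by overwriting the output of each selector of rank $i$ with $W_i$. Form $X^j$ by using $W_{\min(i,j)}$ instead. Only $N$ uniform signs are overwritten. So, given $\theta$, the laws of $X$ and $X^j$ have density at most $2^N$ with respect to the law of $x$. Let $A_j(H)$ say that the path of $X$ reads a selector of rank exactly $j$.

*Condition (W).* In case (a), apply Lemma 4 to each of the at most $2^N$ sets of $r+1$ selectors. By the density bound and (3), the path of $X$ reads more than $r$ selectors with probability at most $1/N$. This gives (W). The same holds for $X^j$, so its path reads at most $r+1$ selectors on average.

In case (b), a leaf that reads $r+1$ different ranks fixes $r+1$ of the signs $W_i$. The probability in (W) is therefore at most $S/Q\le1-\varphi$. Every path reads fewer than $S$ selectors.

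In both cases,

$$\mathbb E[\text{number of selectors read by the path of }X^j\text{ in }H_t]\le Q. \tag{5}$$

*Condition (C).* If $A_j(H_t)$ fails, one of three events occurs.

(i) *The set $V_j$ is empty.* This has probability at most $(1-\beta^m)^N\le\eta/3$.

(ii) *The set $V_j$ is nonempty, but the path of $X$ reads none of its members.* Then $X^j$ follows the same path, and $f_j(X^j)\ne0$. Consider the set of $x$ with $f_j(x)\ne0$ whose path reads no member of $V_j$. Flipping all outputs in $V_j$ preserves this set, the law of $x$ and the leaf, and it reverses $f_j$. So $H_t$ disagrees with $f_j$ on half of the set. By (4) and the density bound, event (ii) has probability at most $2^{N+1}\,\mathbb E\,e(H_t)/\lambda_j$.

(iii) *The path of $X$ reads a selector of rank above $j$.* Here $j<m$. The paths of $X$ and $X^j$ coincide until the first such read, so the path of $X^j$ makes it too. Let $F_{g,u}$ be the event that the probe has $U_g=u$ and the path of $X^j$ reads selector $g$.

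Fix all other ranks, and lower $\theta_{g,u}$ from some $i>j$ to $j$. The laws of $X^j$ and of the training attributes do not change. The mean $\mu(x)$ changes only when $U_g=u$, and then by at most $2\sum_{l>j}\lambda_l\le4\lambda_{j+1}$. For signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $\frac43(\mu-\mu')^2$. By Pinsker's inequality, the law of $H_t$ therefore moves in total variation by at most

$$\sqrt{\tfrac12\cdot\tfrac{t_j}{n}\cdot\tfrac43\,(4\lambda_{j+1})^2}\le4\kappa .$$

For every fixed tree, $F_{g,u}$ has probability at most $1/n$. Hence

$$\Pr[F_{g,u}\mid\theta_{g,u}>j]\le\Pr[F_{g,u}\mid\theta_{g,u}=j]+4\kappa/n .$$

Since $\Pr[\theta_{g,u}>j]\le2\beta\Pr[\theta_{g,u}=j]$, it follows that

$$\Pr[F_{g,u}\text{ and }\theta_{g,u}>j]\le2\beta\Pr[F_{g,u}]+4\kappa/n .$$

Sum over the $nN$ rules and use (5). Event (iii) has probability at most $2\beta Q+4\kappa N=2\eta/3$.

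Thus (C) holds with $c_j=2^{-N-1}\lambda_j$. By Lemma 3, there are $j$ and $\theta$ with

$$R_{\lceil t_j\rceil}(P_\theta)\ge c'\,t_j\sqrt{n/t_{j-1}},\qquad c'=2^{-N-2}\eta\kappa. \tag{6}$$

Finally, choose $t_j=n(T/n)^{(2-2^{-j})\gamma}$. Then $t_{-1}=n$ and $t_m=T$, and consecutive ratios are at least 4 if $c$ is small enough. The right side of (6) equals $c'n(T/n)^\gamma$ for every $j$. This proves (b). It also proves (a), where $n\ge s/(4N)$. ∎

*Proof of Theorem 1.* The upper bounds follow from Theorem 2. For small enough $c$, the hypotheses imply those of Theorems 5 and 7(a), which give the lower bounds. ∎

So far the learner has known its horizon. If it must perform well at every time, fixed budgets allow no sublinear guarantee at all.

**Corollary 8.** *Fix $S$ and $K$, let $d$ be large enough in terms of them, and let $g(t)=o(t)$. No $(S,K)$-learner satisfies $R_t\le g(t)$ for all $t$ on all 2-leaf streams.*

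*Proof.* Use the construction of case (b) with $2^{r+1}>S$. Choose integers $t_j\ge4t_{j-1}$ in turn, each so large that $g(t_j)<c't_j/\sqrt{t_{j-1}}$. Then apply (6). ∎

### 3.6 Time and Space Complexity

**Time.** Graft stores its examples and searches at most $(8d)^s$ trees at each graft. This is polynomial for fixed $s$. We make no claim of efficiency for growing $s$. The lower bounds hold regardless of running time.

**Space.** With $s$ leaves and $\lceil\log_2T\rceil$ revisions, Theorem 2 gives $O(s\log d\log T)$ expected mistakes on noise-free streams. An irrevocable learner needs a far larger tree to approach this.

**Corollary 9.** *(a) Fix $0<b<1$ and $C\ge1$, and let $s=\lceil T^b\rceil$. For some $d$ polynomial in $T$, every irrevocable learner with at most $T^C$ leaves makes $sT^{\Omega(1)}$ expected mistakes on some noise-free $s$-leaf stream. Graft makes $O(s\log^2T)$ with $s$ leaves.*

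*(b) There is a sequence of horizons $T\to\infty$, with $s=T^{o(1)}$ and $d\le2\log_2T$, for which the following holds. An irrevocable learner that makes $s(\log T)^{O(1)}$ expected mistakes on all noise-free $s$-leaf streams with uniform attributes needs $T^{1-o(1)}$ leaves.*

*Proof.* For (a), apply Theorem 5 with $K=0$ and $r=\lceil C/b\rceil$.

For (b), apply Theorem 6 with $K=0$, $r=k-1$, $\ell=k+\lceil\sqrt k\rceil$ and $T=2^{k\ell}$. A learner with at most $2^{k^2-1}=T^{1-o(1)}$ leaves makes at least $s\,2^{\sqrt k}/k^{O(1)}$ expected mistakes. Since $\log T=O(k^2)$, this exceeds $s(\log T)^{O(1)}$. ∎

## 4 Related Work

Replacing splits goes back to Schlimmer and Fisher [3] and Utgoff [4]. CVFDT [5] and Hoeffding Adaptive Tree [6] replace subtrees in response to drift. HATT [2] proposes revision as a source of statistical efficiency on stationary streams, and our question comes from there. We know of no earlier minimax analysis of that proposal.

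Most theory for Hoeffding trees concerns the split test. Rutkowski et al. [7] corrected the use of Hoeffding's inequality for nonlinear gains. Amoukou, Mishra and Veloso [8] give anytime-valid tests that control false splits. Köbschall et al. [9] restrain growth with a Rademacher penalty. These methods decide when to make a permanent split. With class-labelled leaves, they are subject to our lower bounds, as any other split test would be.

Bressan, Damay and Sozio [10] bound the update time for maintaining a nearly greedy tree. Ta and Vu [11] bound the memory needed to find one split. Those are computational limits, whereas ours hold for learners that remember everything. Bowling and Zinkevich [12] study regret against local changes to a tree, which is close in spirit to the shortfall of Section 5.

The closest mathematical work concerns limited adaptivity. Both exponents in (1), and both schedules in Theorem 2, come from the batched bandit analysis of Perchet et al. [13]; see also Gao et al. [14]. Switching budgets in online learning are studied in [15, 16]. In those models, the number of batches or switches is limited by assumption. Our learner may change its predictor at every step. What is new here is that a budget of $s^r$ leaves nevertheless acts as a budget of $r$ changes, which each revision renews.

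It is known that combining several trees into one can multiply their sizes [17], and nested sequences of trees have been optimized offline [18]. In our constructions, a small optimal tree always exists, and the growth is forced by the order in which it becomes learnable. To hide that tree we use two classical devices: unseen rare examples [19] in Theorem 5, and Assouad's coordinatewise comparison [20] in Theorem 7.

## 5 Performance

We now show that HATT itself obtains a rate unavailable to irrevocable learners of fixed size. The comparison is analytical.

We limit HATT to depth $h\ge1$, so it has at most $2^h$ leaves. Each example updates the nodes on its path from the root down. Each node of depth below $h$ applies the test of Section 2, and the pass ends if a split is installed. That node keeps its own counts and receives two empty leaves. A leaf predicts the majority class of its own examples, with ties broken arbitrarily.

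Let $p_{v,y}$ be the probability, within a node, that attribute $a$ equals $v$ and the class is $y$. We consider the gains

$$G(a)=\psi\Big(\sum_vp_{v,+},\sum_vp_{v,-}\Big)-\sum_v\psi(p_{v,+},p_{v,-}).$$

Here $\psi(p,q)=\min(p,q)$ gives *accuracy gain*, and $\psi(p,q)=2pq/(p+q)$ gives *Gini gain*. Making no split has gain zero.

The *split shortfall* of a node of depth below $h$ is its best population gain minus its current one. The *label shortfall* of a leaf is the conditional error of its label minus that of the better label. Let $\Delta(H)$ be the sum of all shortfalls, each weighted by the probability of reaching its node. It vanishes for the asymptotic batch tree of depth $h$.

**Theorem 10.** *Run depth-$h$ HATT with either gain and $\delta=(2dT)^{-C}$, for a sufficiently large absolute constant $C$. Let $\Lambda=1+\log_{16}T$. On every i.i.d. stream, with no assumption on ties or gaps between gains,*

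$$\sum_{t\le T}\mathbb E\,\Delta(H_t)=O\Big(\sqrt{(2\Lambda)^h\,T\ln(2dT)}\Big).$$

*Proof.* At most $2T+1$ nodes are ever created. A node's region is fixed at its creation. Conditionally on the past, the later examples in that region are i.i.d. from $P$ restricted to it. By Hoeffding's inequality, an estimate of $p_{v,y}$ from $n$ such examples is off by more than $\epsilon(n)/80$ with probability at most $2\delta^{1/6400}$.

Take a union bound over nodes, table entries and $n\le T$. For large $C$, no estimate is that far off, except with probability $24dT^2\delta^{1/6400}\le1/T$. Call this the good event. Both functions $\psi$ are 2-Lipschitz in the maximum norm, so on the good event every estimated gain is within $\epsilon(n)/10$ of the truth. This has two consequences.

First, after its $n$th example, a node has split shortfall at most $6\epsilon(n)/5$ and label shortfall at most $\epsilon(n)/20$. Its total shortfall is thus at most $2\epsilon(n)$. It is always at most 2.

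Second, a split installed at count $n$ has shortfall at most $\epsilon(n)/5$. Replacing it at count $n'$ requires shortfall above $4\epsilon(n')/5$, which forces $n'>16n$. So each node installs at most $\Lambda$ splits, and at most $(2\Lambda)^i$ nodes are ever created at depth $i$.

Example $t$ is independent of $H_t$. Therefore $\mathbb E\,\Delta(H_t)$ is the expected unweighted sum of the shortfalls along that example's path. On the good event, a node visited $M\ge1$ times contributes in total at most

$$2+\sum_{1\le n<M}2\epsilon(n)=O\big(\sqrt{M\ln(1/\delta)}\big).$$

The visits at depth $i$ total at most $T$. By Cauchy–Schwarz, that depth contributes $O\big(\sqrt{(2\Lambda)^iT\ln(1/\delta)}\big)$. Summing over $i\le h$ gives the stated bound. The bad event adds at most $2(h+1)$ to the expectation. ∎

Small shortfall means that HATT is nearly greedy. It implies small regret only where greedy induction is itself accurate, as in the following case.

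**Corollary 11.** *Fix $h\ge1$, let $S=2^h$, and fix $d$ large enough in terms of $h$. On 2-leaf streams, as $T\to\infty$:*

- *HATT as in Theorem 10, with accuracy gain and any fixed depth limit, has regret at most $\sqrt T(\log T)^{O(1)}$.*
- *The minimax regret of irrevocable learners with $S$ leaves is $\Theta\big(T^{S/(2S-1)}\big)$.*

*Proof.* With optimal leaf labels, a tree is at least as accurate as its root split alone. On a 2-leaf stream, the excess error of that optimally labelled split equals the root's split shortfall for accuracy gain. Hence $e(H)\le\Delta(H)$, and Theorem 10 gives the first claim. The second follows from Theorems 2 and 7(b) with $s=2$, $r=h$ and $K=0$, since $1/(2-2^{-h})=S/(2S-1)$. ∎

## 6 Conclusions

The advantage of revising splits on stationary data does not come only from HT's particular test. Under the conditions of Theorem 1, minimax regret is governed by the single number $(K+1)\lfloor\log_sS\rfloor$. Revisions enter this number linearly and leaves only logarithmically. An irrevocable learner therefore needs exponentially more leaves to match each increase in the number of revisions.

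The results have limits. They are worst-case bounds and do not predict the gain on a given dataset. They concern a single tree with class-labelled leaves, and do not cover ensembles or models at the leaves. The constant in Theorem 7 decays very quickly with $r$ and $K$. The analysis of HATT uses a conservative $\delta$ and does not cover information gain. The main question left open is how close a computationally efficient learner can come to these rates when $s$ is large.
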